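\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\YT}{Y_{\mathrm{T}}}
\newcommand{\ii}{\mathrm{i}}

\title{Particle rearrangement by closed measure flows\\ in Bayes Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path in a Bayes Hilbert space has a canonical realization by the velocity field of least kinetic energy. When the path is closed, the law returns to its initial state but the particles need not. We ask which rearrangements of the particles arise from loops in a fixed finite-dimensional subspace.

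For the planar family of densities proportional to $e^{a_1x_1+a_2x_2}$, the answer depends on the shape of the domain. Among bounded Lipschitz domains, the curvature of the canonical transport vanishes exactly for rectangles, where every particle returns. On \emph{every} smooth bounded domain, arbitrarily small loops in the two coefficients approximate every measure-preserving map. We also give an explicit two-dimensional polynomial subspace with this property on every smooth bounded domain in any dimension $d\ge2$. One-dimensional subspaces never have it.

The proofs follow the holonomy algebra along a ray on which the law concentrates at a point. In the plane the limit contains the Toda oscillator, and we show that this oscillator and any one further admissible polynomial field generate a dense group.
\end{abstract}

\tableofcontents

\section{Introduction}

We ask where the particles of a measure flow end up when the measure comes back to its initial state. Let $\Omega\subset\R^d$ be a bounded domain with uniform probability measure $\nu_0$. A finite-dimensional Bayes Hilbert subspace $V=\spn\{\phi_1,\dots,\phi_m\}$ represents the exponential family
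\[
    \rho_a\propto e^{a_1\phi_1+\dots+a_m\phi_m}\,\nu_0,\qquad a\in\R^m .
\]
\citet{MdH} recover coefficient paths $a(\cdot)$ from sensor data. They attach to each path a canonical velocity, the gradient of the solution of a weighted Neumann problem. Integrating this velocity around a loop based at $a_0$ gives a map of $\Omega$ that preserves $\rho_{a_0}$, called the holonomy of the loop. We call $V$ \emph{universal} if the holonomies of arbitrarily small loops are $L^2$-dense in the group of all measure-preserving maps.

The worked example of \citet{MdH} is $V=\spn\{x_1,x_2\}$ on a square, and there every holonomy is the identity. We show that this example is exceptional. For this subspace, rectangles are the only bounded Lipschitz domains on which the curvature of the canonical transport vanishes, even at the single state $a=0$ (Theorem~\ref{thm:rectangle}). Our main result is that the same subspace is universal on every smooth bounded planar domain (Theorem~\ref{thm:plane}). No convexity, genericity or topological assumption is needed. Rounding the corners of the square, however slightly, therefore changes the holonomy group from trivial to dense.

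Two coefficients also suffice in higher dimensions. If $\lambda_1,\dots,\lambda_d$ are distinct and positive, then
\[
    \spn\Bigl\{\,|x|^2,\ \ \sum_i\lambda_ix_i^2+\sum_{i\ne j}x_i^2x_j\Bigr\}
\]
is universal on every smooth bounded domain in $\R^d$, $d\ge2$, that contains the origin (Theorem~\ref{thm:alld}). The number two is optimal, since a loop in a line retraces itself. For recovery, universality means that no uniform accuracy in the law path, by itself, constrains the map from initial to final particle positions (Corollary~\ref{cor:recovery}).

The difficulty is that the velocity fields cannot be chosen. They solve Neumann problems on an arbitrary domain, so their Lie brackets are not explicit. We use the linear structure of $V$ instead. The fields are analytic in $a$, so small loops can reproduce brackets taken at arbitrarily distant states. Along a suitable ray the law concentrates at one point, the rescaled transport converges, and the rescaled brackets become polynomial fields. These depend on only a few derivatives at that point, yet the limit coordinates describe almost every particle of $\Omega$.

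Section~\ref{sec:setting} defines the holonomy and records two standard tools. Section~\ref{sec:limit} develops the concentration limit. Section~\ref{sec:toda} proves the density result for the Toda oscillator. Section~\ref{sec:plane} treats the linear subspace in the plane, and Section~\ref{sec:alld} treats arbitrary dimension and the consequences for recovery.

\subsection{Related work}

Gradient velocity fields define a connection on the bundle of diffeomorphisms over densities \citep{Otto}. Its holonomy has been studied by Abdelgalil and Georgiou. For Gaussian laws on $\R^d$ it is a rotation group \citep{AG24}. On compact manifolds they show that diffeomorphic optimal maps generate a dense subgroup of the identity component of the diffeomorphism group \citep{AG26a}, and then the whole component, with a corollary for the holonomy \citep{AG26b}. Those loops range over the infinite-dimensional space of all smooth densities. Ours are confined to a small disc in a prescribed two-parameter family, and our approximation is in a weaker topology. We know of no earlier finite-dimensional exponential family with dense holonomy. Commuting Hessians, which govern Theorem~\ref{thm:rectangle}, also appear in the comparison of heat-flow maps with optimal maps by \citet{KM}.

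In control theory, \citet{AC} generate diffeomorphism groups using feedback controls. Approximate controllability with finitely many prescribed fields is studied by \citet{AS} and, in the volume-preserving case, by \citet{AK}. We use the usual passage from Lie brackets to flows from this literature. Rearrangement of fluid particles under cyclic deformation of a container is studied by \citet{VW}; our container is fixed.

Several ingredients are classical. The holonomy algebra of an analytic connection is determined at one point \citep[Chapter~II]{KN}. Approximation of measure-preserving maps through permutations of cubes is in \citet{Halmos} and \citet{BG}. The Laplace-transform argument for the period in Lemma~\ref{lem:twist} follows \citet{Rothe}. We include the short proofs in the forms we need.

\section{Holonomy of a Bayes Hilbert subspace}
\label{sec:setting}

Except in Section~\ref{sec:rect}, $\Omega\subset\R^d$ is open, bounded and connected, with $C^\infty$ boundary, and $d\ge2$. The functions $\phi_k\in C^\infty(\overline\Omega)$ are real analytic in $\Omega$ and independent modulo constants. We omit their centering constants. For an open set $O$, convergence in $C^\infty(O)$ means locally uniform convergence of all derivatives.

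\subsection{Canonical transport}

Put $h(a)=\sum a_k\phi_k$ and $L_a=\Delta+\nabla h(a)\cdot\nabla$. The canonical transport map of \citet{MdH} is $\mathcal T_ag=\nabla\psi$, where
\begin{equation}\label{eq:neumann}
    -L_a\psi=g-\mathbb E_{\rho_a}[g]\quad\text{in }\Omega,\qquad \partial_n\psi=0\quad\text{on }\partial\Omega .
\end{equation}
Write $v_k(a)=\mathcal T_a\phi_k$. By Schauder theory, $(\psi,c)\mapsto L_a\psi+c$ is an isomorphism of H\"older spaces, where $\psi$ has mean zero and zero normal derivative and $c\in\R$. It is affine in $a$. Hence $v_k$ is smooth on $\R^m\times\overline\Omega$, and its potential extends locally holomorphically in $a$. Adding the Laplacian in $(\operatorname{Re}a,\operatorname{Im}a)$ to $L_a$ gives an elliptic equation with analytic data for this extension. Thus $v_k$ is jointly real analytic on $\R^m\times\Omega$. Differentiating \eqref{eq:neumann} gives, for $\alpha\neq0$,
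\begin{equation}\label{eq:recursion}
    \partial_a^\alpha v_k=\sum_j\alpha_j\,\mathcal T_a\bigl(\nabla\phi_j\cdot\partial_a^{\alpha-e_j}v_k\bigr).
\end{equation}

For a piecewise smooth path $a:[0,T]\to\R^m$, let $\Phi[a]$ be the time-$T$ map of $\dot x=\sum_k\dot a_kv_k(a,x)$. It is a diffeomorphism of $\overline\Omega$, and by the continuity equation it carries $\rho_{a(0)}$ to $\rho_{a(T)}$. Let $\Aut(\rho)$ denote the group of invertible $\rho$-preserving maps, modulo null sets. It is a topological group under convergence in measure, which on $\Omega$ is the same as $L^2$ convergence.

\begin{definition}[Universal subspace]
For $a_0\in\R^m$ and a neighborhood $\mathcal U$ of $a_0$, let $G$ be the closure in $\Aut(\rho_{a_0})$ of the group of maps $\Phi[a]$, where $a$ is a loop in $\mathcal U$ based at $a_0$. The subspace $V$ is \emph{universal} if $G=\Aut(\rho_{a_0})$ for all $a_0$ and $\mathcal U$.
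\end{definition}

We fix $a_0$ and $\mathcal U$ from now on.

\subsection{Brackets and flows}

Consider the fields $X_k=\partial_{a_k}+v_k\cdot\nabla_x$ on $\R^m\times\overline\Omega$. Their iterated brackets of length at least two have no $\partial_a$ component. Let $\mathfrak h_a$ be the linear span of these brackets at the state $a$, viewed as fields on $\overline\Omega$. The first of them is the \emph{curvature}
\[
    [X_j,X_k]=\partial_{a_j}v_k-\partial_{a_k}v_j+[v_j,v_k].
\]
Its first two terms are gradients. To handle the third, note that $Y=[\nabla\psi,\nabla\tilde\psi]$ satisfies
\begin{equation}\label{eq:curl}
    \partial_iY_j-\partial_jY_i=2\bigl(\nabla^2\psi\,\nabla^2\tilde\psi-\nabla^2\tilde\psi\,\nabla^2\psi\bigr)_{ij}.
\end{equation}

\begin{lemma}[Distant brackets from small loops]\label{lem:brackets}
Let $\mathfrak A$ be the set of smooth fields on $\overline\Omega$, tangent to $\partial\Omega$, whose flows lie in $G$.
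\begin{enumerate}
\item[(i)] $\mathfrak A$ is a Lie algebra containing $\mathfrak h_{a_0}$.
\item[(ii)] If $\Phi$ is the transport along a polygonal path from $a_0$ to any $a\in\R^m$, then $\Phi^*\mathfrak h_a$ lies in the $C^\infty(\Omega)$-closure of $\mathfrak h_{a_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that diffeomorphisms $g_\tau\in G$ satisfy $g_\tau=\mathrm{id}+\tau Y+o(\tau)$ uniformly as $\tau\downarrow0$. Then $g_{s/n}^n$ converges uniformly to the time-$s$ flow of $Y$, as for any consistent one-step scheme, so $Y\in\mathfrak A$. Applied to products and commutators of flows, this shows that $\mathfrak A$ is a Lie algebra. For a bracket of length $n\ge2$ in the $X_k$, take the corresponding nested commutator of their flows, each run for time $\tau^{1/n}$ \citep{MM}. It projects to a closed polygon, which lies in $\mathcal U$ for small $\tau$.

(ii) It suffices to treat one segment $a_0+se$. Let $X=\sum e_kX_k$, let $\Phi_s$ be its transport, and let $Y$ be an iterated bracket. The field $\Phi_s^*Y$ is real analytic in $(s,x)\in\R\times\Omega$. Its $s$-derivatives at $0$ are $\ad_X^nY\in\mathfrak h_{a_0}$. A compactly supported distribution annihilating $\mathfrak h_{a_0}$ therefore annihilates $\Phi_s^*Y$ for all $s$. The Hahn--Banach theorem gives the claim.
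\end{proof}

\begin{lemma}[Density criterion]\label{lem:cubes}
The flows of the fields $X^{ij}_H=\partial_iH\,\partial_j-\partial_jH\,\partial_i$, with $i\neq j$ and $H\in C_c^\infty((0,1)^d)$, generate a dense subgroup of the group of volume-preserving maps of $(0,1)^d$.
\end{lemma}

\begin{proof}
Permutations of dyadic cubes are dense \citep{Halmos}, and they are generated by exchanges of adjacent cubes. An exchange is a half-turn of the union in a coordinate plane, followed by half-turns of the two cubes. So it suffices to approximate the half-turn of a box. Center the box, and let $\ell_i,\ell_j$ be its half-widths in that plane. Take a compactly supported function of $(x_i/\ell_i)^{2n}+(x_j/\ell_j)^{2n}$, with $n$ large, whose orbits have period $2$ outside a set of small area. Multiply it by a cutoff in the other variables. By central symmetry, the time-one map is the half-turn outside a set of small measure.
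\end{proof}

\section{Concentration along a ray}
\label{sec:limit}

Fix a ray $a(t)=ta_*$, and abbreviate $\rho_{a(t)}$, $\mathcal T_{a(t)}$ to $\rho_t$, $\mathcal T_t$. We first show that limits of rescaled brackets give information about $G$. We then prove the estimate that justifies formal computation of these limits.

\subsection{Limit fields}

\begin{definition}[Rescaling]\label{def:rescaling}
Let $P\subset\R^d$ be open and convex, and let $\gamma$ be a probability measure on $P$ with smooth positive density. A \emph{rescaling} is a family of maps $S_t(z)$, smooth in $(t,z)$, such that for each compact $K\subset P$ and all large $t$:
\begin{enumerate}
\item[(R1)] $S_t$ embeds a neighborhood of $K$ in $\Omega$, and $S_t^*\rho_t\to\gamma$ there with all derivatives;
\item[(R2)] for some compact $K'\subset P$ and $c>0$ independent of $t$, the set $S_tK'$ contains the $c/t$-neighborhood of $S_tK$, and $\d\rho_t/\d x\ge c$ on $S_tK'$.
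\end{enumerate}
In the coordinates $(t,z)$, write $t\sum_ka_{*k}X_k=t\partial_t+b_t$. The rescaling is \emph{convergent} if $b_t=O(t^{-1/2})$ in $C^\infty(P)$. A \emph{limit field} is a $C^\infty(P)$-limit of fields $S_t^*Y_t$ with $Y_t\in\mathfrak h_{a(t)}$, as $t\to\infty$.
\end{definition}

\begin{proposition}[Transfer to the limit model]\label{prop:transfer}
A convergent rescaling induces an identification of $\Aut(\rho_{a_0})$ with $\Aut(\gamma)$ with the following property. For each open set $P'\subset P$ of full measure there is a Lie algebra $\mathfrak l$ of $\gamma$-divergence-free fields on $P'$, closed in $C^\infty(P')$, such that:
\begin{enumerate}
\item[(a)] every limit field belongs to $\mathfrak l$;
\item[(b)] if almost every trajectory of $Y\in\mathfrak l$ stays in $P'$ for all time, then the flow of $Y$ lies in $G$;
\item[(c)] every field in $C_c^\infty(P')$ whose flow lies in $G$ belongs to $\mathfrak l$.
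\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Phi_t$ be the transport from $a_0$ straight to $0$ and then along the ray to $a(t)$. Put $\Theta_t=\Phi_t^{-1}\circ S_t$. Fix a compact convex $K\subset P$. Near $K$, every $C^l$ norm of $b_t/t$ is integrable at $t=\infty$. So for large $t_1$ the backward flow $\Psi_t$ of $b_t/t$, from time $t$ to time $t_1$, is defined near $K$. By Gronwall's inequality it converges there in every $C^l$ norm to an embedding. Since $\Theta_t=\Theta_{t_1}\circ\Psi_t$, the maps $\Theta_t$ converge in $C^\infty(P)$ to an open embedding $\Theta:P\to\Omega$.

By (R1), $\Theta^*\rho_{a_0}=\gamma$. Both are probability measures, so $\Theta(P)$ has full measure. We identify the two groups through $\Theta$, and let $\mathfrak l$ be the closure of $\Theta^*\mathfrak A$ in $C^\infty(P')$.

If $S_t^*Y_t=\Theta_t^*\Phi_t^*Y_t$ converges to $Y$, then so does $\Theta^*\Phi_t^*Y_t$. Hence Lemma~\ref{lem:brackets} gives (a). For (b), approximate $Y$ by fields in $\Theta^*\mathfrak A$. Their trajectories converge to each trajectory of $Y$ that stays in $P'$, so their flows converge in measure. For (c), extend $\Theta_*Y$ by zero to obtain an element of $\mathfrak A$.
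\end{proof}

\subsection{A polynomial bound for the Neumann solve}

On a nonconvex domain the Poincar\'e constant of $\rho_t$ can grow exponentially, so energy estimates do not control the remainder of an expansion in powers of $1/t$. We use an $L^1$ bound instead. It is a continuum version of the familiar fact that the current through an edge of an electrical network is at most the total source. For functions or vector fields, put
\[
    |g|_{t,K,l}=\|g\|_{L^1(\rho_t)}+\|g\|_{C^l(S_tK)} .
\]

\begin{lemma}[Total current bound]\label{lem:current}
For large $t$ and all $g\in C^\infty(\overline\Omega)$,
\[
    \|\mathcal T_tg\|_{L^1(\rho_t)}\le Ct^{d-1}\|g\|_{L^1(\rho_t)}.
\]
Moreover, for any rescaling and any $K,l$, there are $K',C,N$ such that $|\mathcal T_tg|_{t,K,l}\le Ct^N|g|_{t,K',l+1}$.
\end{lemma}

\begin{proof}
Let $B$ be a ball of radius $1/t$ centered in $\overline\Omega$. Let $Q$ be a measurable field supported in $B$ with $|Q|\le1$, and let $\eta\in H^1(\Omega)$ solve
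\[
    \int\nabla\eta\cdot\nabla\varphi\,\d\rho_t=\int Q\cdot\nabla\varphi\,\d\rho_t\qquad\forall\varphi\in H^1(\Omega).
\]
Then $\int|\nabla\eta|^2\d\rho_t\le\rho_t(B)$. Since $|\nabla h(a(t))|\le Ct$, the density varies by a bounded factor on any fixed dilate of $B$. The mean of $|\nabla\eta|^2$ over that dilate is therefore bounded. The local Poincar\'e inequality and the local boundedness theorem \citep[Theorem~8.17]{GT} give $\osc_{B\cap\Omega}\eta\le C/t$. Near $\partial\Omega$ we apply them after flattening and even reflection.

Now test with $\varphi=(\eta-\sup_{B\cap\Omega}\eta)_+$. The right side vanishes, so $\varphi=0$. The same holds for the infimum. Hence $\osc_\Omega\eta\le C/t$, and
\[
    \int Q\cdot\mathcal T_tg\,\d\rho_t=\int\nabla\eta\cdot\mathcal T_tg\,\d\rho_t
    =\int g\,(\eta-\mathbb E_{\rho_t}\eta)\,\d\rho_t\le\frac Ct\|g\|_{L^1(\rho_t)} .
\]
Take the supremum over $Q$ and sum over $O(t^d)$ balls to obtain the first bound.

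For the second, rescale balls of radius $c/t$ centered in $S_tK$ to unit size. The coefficients of \eqref{eq:neumann} become bounded with all derivatives. By (R2), the first bound and the $L^1$ Poincar\'e inequality control $\psi$ modulo constants in $L^1$, with polynomial loss. Interior Schauder estimates finish the proof.
\end{proof}

\section{The Toda oscillator and one further field}
\label{sec:toda}

The limit model at a curved boundary point of a planar domain will be
\[
    P=\R\times(0,\infty),\qquad \gamma=(2\pi)^{-1/2}e^{-u^2/2-w}\,\d u\,\d w,\qquad
    \YT=(1-w)\partial_u+uw\,\partial_w .
\]
Call a field \emph{admissible} if it is polynomial, $\gamma$-divergence-free, and tangent to $\{w=0\}$. The field $\YT$ is admissible. We show that any second admissible field is enough for density, so that we will not have to compute that field exactly.

\subsection{Action--angle coordinates}

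With $q=\log w$, the flow of $\YT$ is the Toda oscillator $\dot q=u$, $\dot u=1-e^q$. It conserves
\[
    E=\tfrac12u^2+w-\log w-1,
\]
whose level sets in $P'=P\setminus\{(0,1)\}$ are closed orbits. Let $\Pi(E)$ be the period.

\begin{lemma}[Twist]\label{lem:twist}
$\Pi'(E)>0$ for all $E>0$.
\end{lemma}

\begin{proof}
The flow is Hamiltonian in $(q,u)$. Thus, for $p>0$, Binet's formula for $\Gamma$ gives
\[
    \int_0^\infty\Pi(E)e^{-pE}\,\d E=\iint e^{-pE}\,\d u\,\d q
    =\sqrt{\frac{2\pi}p}\,\frac{e^p\,\Gamma(p)}{p^p}
    =\frac{2\pi}p\exp\int_0^\infty B(s)e^{-ps}\,\d s .
\]
Here $B(s)=s^{-1}\bigl(\frac12-\frac1s+\frac1{e^s-1}\bigr)$ is positive, continuous and bounded. Inverting the Laplace transform gives $\Pi'=2\pi\sum_{n\ge1}B^{*n}/n!>0$.
\end{proof}

Let $I\in(0,1)$ be the $\gamma$-mass enclosed by an orbit. Let $\vartheta$ be $2\pi/\Pi$ times the time elapsed since crossing $\{u=0,\ w>1\}$. These are analytic coordinates on $P'$, in which
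\[
    \gamma=\frac{\d I\,\d\vartheta}{2\pi},\qquad \YT=\omega(I)\,\partial_\vartheta,\qquad\omega>0,\quad\omega'<0 .
\]
Write $X_F=F_I\partial_\vartheta-F_\vartheta\partial_I$ and $\{F,\tilde F\}=X_F\tilde F$. Since $P$ is simply connected, every admissible field equals $X_F$ for a real analytic function $F=\sum_kF_k(I)e^{\ii k\vartheta}$.

\begin{lemma}[No invariant orbit and no symmetry]\label{lem:modes}
Let $Z=X_F$ be admissible and not a constant multiple of $\YT$.
\begin{enumerate}
\item[(i)] For each $I\in(0,1)$ there is $k\ge1$ with $F_k(I)\ne0$.
\item[(ii)] The integers $k\ge1$ with $F_k\not\equiv0$ have greatest common divisor one.
\end{enumerate}
\end{lemma}

\begin{proof}
No nonzero polynomial vanishes on an orbit in $P'$, because $\log w$ is not an algebraic function. By tangency,
\[
    p:=ZE=uZ^u+(w-1)Z^w/w=-E'(I)F_\vartheta
\]
is a polynomial. If $p=0$, then $Z=r\YT$ for a polynomial $r$. The divergence condition gives $\YT r=0$, so $r$ is constant on an orbit, hence constant. This is excluded. So $p$ vanishes identically on no orbit, which proves (i).

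Suppose the divisor in (ii) is $n\ge2$. Each polynomial $p_N=\YT^Np=\omega^N\partial_\vartheta^Np$ is nonzero and invariant under $\vartheta\mapsto\vartheta+2\pi/n$. Modulo $w$, the field $\YT$ acts as $\partial_u$. We may therefore fix $N$ such that $w$ divides $p_N$.

Consider an orbit of large energy $E$. Its period is at least $2\sqrt{2E}$, because $\dot u\le1$ and $u$ ranges over $[-\sqrt{2E},\sqrt{2E}]$. In contrast, it spends a bounded time in the arc $\{q\ge-\sqrt E\}$. Indeed, $|\dot q|\ge\sqrt E$ where $-\sqrt E\le q\le\log(E/4)$, and $|\dot u|\ge E/4-1$ where $q\ge\log(E/4)$.

The shift by $2\pi/n$ thus takes each point of the orbit with $w\ge1$ to a point with $w<e^{-\sqrt E}$ and $|u|\le\sqrt{2E}$. There $|p_N|\le CE^Ce^{-\sqrt E}$. So the polynomial $p_N$ tends to zero at infinity in the half-plane $\{w\ge1\}$. This forces $p_N=0$, a contradiction.
\end{proof}

\subsection{Density}

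\begin{proposition}[Two fields suffice]\label{prop:toda}
Suppose that a convergent rescaling has the model $(P,\gamma)$ above. If its limit fields include $\YT$ and an admissible field $Z\notin\R\YT$, then $G=\Aut(\gamma)$.
\end{proposition}

\begin{proof}
Take $\mathfrak l$ from Proposition~\ref{prop:transfer} on $P'$, and let $\mathfrak L=\{H\in C^\infty(P'):X_H\in\mathfrak l\}$. This space is closed, and closed under Poisson brackets. We use the same letter for its complexification. Write $Z=X_F$.

\medskip\noindent\emph{Step 1: some functions of $I$.}
Put $F^s(I,\vartheta)=F(I,\vartheta+s\omega(I))$. This is analytic in all variables, and its $s$-derivatives at $0$ are $\YT^nF\in\mathfrak L$. As in Lemma~\ref{lem:brackets}(ii), $F^s\in\mathfrak L$ for every $s$. Hence $\{F^s,F\}^{s'}=\{F^{s+s'},F^{s'}\}\in\mathfrak L$.

Average in $s'$ against $n^{-1}\varphi(s'/n)$, where $\varphi\in C_c^\infty(\R)$ has integral one. As $n\to\infty$, the nonzero Fourier modes tend to zero in $C^\infty(P')$, because $\omega>0$. So $\mathfrak L$ contains the angular mean
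\[
    \frac1{2\pi}\int_0^{2\pi}\{F^s,F\}\,\d\vartheta=2\,\partial_I\sum_{k\ge1}k|F_k|^2\sin(ks\omega).
\]
Its local $C^l$ norms grow polynomially in $s$. We may therefore integrate it against the sine transform of any $\chi\in C_c^\infty(0,\infty)$. This gives
\begin{equation}\label{eq:gchi}
    g_\chi'\in\mathfrak L,\qquad g_\chi(I):=\sum_{k\ge1}k|F_k(I)|^2\chi(k\omega(I)).
\end{equation}

\medskip\noindent\emph{Step 2: all functions of $I$.}
Let $k_0\ge1$ be minimal with $F_{k_0}\not\equiv0$. The zeros of $F_{k_0}$ are isolated. Let $J\subset(0,1)$ be a finite union of compact intervals avoiding them, and take $\eta\in C_c^\infty(\{F_{k_0}\ne0\})$ equal to one near $J$. Given $\alpha\in C_c^\infty(0,1)$, choose $g$ with $g'=\alpha$. Define an affine map $\chi\mapsto\tilde\chi$ on $C_c^\infty(0,\infty)$ by
\[
    \tilde\chi(k_0\omega(I))=\frac{\eta(I)}{k_0|F_{k_0}(I)|^2}\Bigl(g(I)-\sum_{k>k_0}k|F_k(I)|^2\chi(k\omega(I))\Bigr),
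\]
extended by zero. This is well defined because $\omega'<0$.

All the functions $\tilde\chi$ are supported in one compact subset of $(0,\infty)$. Moreover, $\tilde\chi(\lambda)$ depends only on the values of $\chi$ on $[(1+1/k_0)\lambda,\infty)$. Iteration therefore reaches a fixed point after finitely many steps, and for this $\chi$ we have $g_\chi=g$ near $J$.

By \eqref{eq:gchi} and property (b), the flow of $X_\alpha$ agrees on $\{I\in J\}$ with a flow in $G$. Letting the measure of $J$ tend to one shows that it lies in $G$. By (c), $\alpha\in\mathfrak L$. By closedness, $\mathfrak L$ contains every smooth function of $I$.

\medskip\noindent\emph{Step 3: Fourier modes.}
In particular $I\in\mathfrak L$. The analyticity argument now gives $F(I,\vartheta+s)\in\mathfrak L$, and hence $F_ke^{\ii k\vartheta}\in\mathfrak L$. Put $M_k=\{\alpha\in C^\infty(0,1):\alpha e^{\ii k\vartheta}\in\mathfrak L\}$. We have
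\begin{equation}\label{eq:modes}
    \{\alpha e^{\ii k\vartheta},\beta e^{\ii l\vartheta}\}=\ii(l\alpha'\beta-k\alpha\beta')\,e^{\ii(k+l)\vartheta}.
\end{equation}
Taking $l=0$ shows that each $M_k$ is an ideal of $C^\infty(0,1)$.

Fix $I_0$, and consider the set of $k$ for which some element of $M_k$ is nonzero at $I_0$. It is symmetric and contains $0$. It is closed under addition: for $l\neq0$, use \eqref{eq:modes} with $\alpha=I-I_0$ and $\beta=1$ near $I_0$. By Lemma~\ref{lem:modes}(ii), this group is $\mathbb Z$ for all $I_0$ outside a closed discrete set $D\subset(0,1)$, the zeros of finitely many $F_k$. Summing Fourier series, we obtain $C_c^\infty(\{I\notin D\})\subset\mathfrak L$.

\medskip\noindent\emph{Step 4: the remaining orbits.}
Let $z\in P'$ have $I(z)\in D$. By Lemma~\ref{lem:modes}(i), there are $k\ge1$ and a cutoff $\eta$, equal to one near $I(z)$, such that $\eta(I)\cos(k\vartheta-c)\in\mathfrak L$ for every $c$. For suitable $c$, its flow contains a diffeomorphism in $G$ that moves $z$ into $\{I\notin D\}$. Conjugating by it and using (b) and (c), we see that $\mathfrak L$ contains all smooth functions supported sufficiently near $z$. A partition of unity gives $C_c^\infty(P')\subset\mathfrak L$. Now apply Lemma~\ref{lem:cubes} in the coordinates $(I,\vartheta/2\pi)$.
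\end{proof}

\section{The linear subspace in the plane}
\label{sec:plane}

In this section $d=2$, the coordinates are $(x,y)$, and $\phi_1=x$, $\phi_2=y$. We write $R=[X_1,X_2]$.

\subsection{Expansion at a boundary point}

At a point of $\overline\Omega$ farthest from the origin, the boundary has positive curvature and the tangent line meets $\overline\Omega$ only once. Both properties persist on an arc around that point. Either the boundary curvature has nonzero derivative somewhere on this arc, or the arc is circular. After a rigid motion, which preserves $\spn\{x,y\}$ modulo constants, we may therefore assume the following. The origin is the unique minimizer of $y$ on $\overline\Omega$, and near it $\Omega=\{y>f(x)\}$ with
\begin{equation}\label{eq:point}
    f(0)=f'(0)=0,\qquad f''(0)>0,\qquad \bigl(f'''(0),f''''(0)\bigr)\ne(0,0).
\end{equation}
In the circular case the last condition holds because $f''''(0)=3f''(0)^3$.

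Take the ray $h(a(t))=-ty$. Near the origin, introduce smooth coordinates and their rescalings,
\[
    \xi=\operatorname{sgn}(x)\sqrt{2f(x)},\qquad\zeta=y-f(x),\qquad u=\sqrt t\,\xi,\qquad w=t\zeta .
\]
Let $S_t(u,w)=(x,y)$. Since $ty=u^2/2+w$, Laplace's method gives (R1) with the model of Section~\ref{sec:toda}. Condition (R2) is immediate.

We write $g_t\sim\sum_jt^{-j}g^j$, with $g^j$ smooth on $\overline\Omega$, if for all $K,l,M$ we have
\[
    \Bigl|g_t-\sum_{j\le J}t^{-j}g^j\Bigr|_{t,K,l}=O(t^{-M})\qquad\text{for all sufficiently large }J.
\]

For smooth $g$ there is, near the origin, a unique smooth gradient field $\mathcal Sg$ that is tangent to $\partial\Omega$ and has second component $\tilde g=g-g(0)$. Its potential is
\[
    \int_{f(x)}^y\tilde g(x,y')\,\d y'+k(x),\qquad k'(x)=\frac{1+f'(x)^2}{f'(x)}\,\tilde g(x,f(x)).
\]
The function $k$ is smooth because $f'$ has a simple zero.

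\begin{lemma}[Expansion of the Neumann solve]\label{lem:expansion}
If $g_t\sim\sum_{j\ge0}t^{-j}g^j$, then $t\mathcal T_tg_t\sim\sum_{j\ge0}t^{-j}Y^j$. Each $Y^j$ is tangent to $\partial\Omega$, and $Y^0=\mathcal Sg^0$ near the origin.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:current} and linearity, it suffices to treat a fixed function $g$. On the ray, $-L=t\partial_y-\Delta$. Define $\nabla\psi^1=\mathcal Sg$ and $\nabla\psi^{j+1}=\mathcal S\Delta\psi^j$. Near the origin,
\[
    -L\sum_{j=1}^Jt^{-j}\psi^j=g-c_J(t)-t^{-J}\Delta\psi^J
\]
for a constant $c_J(t)$. Multiply the $\psi^j$ by a cutoff that equals one near the origin and has zero normal derivative. The Neumann condition is preserved. The additional residual is supported in some $\{y\ge c\}$ with $c>0$, so it vanishes on $S_tK$ and is exponentially small in $L^1(\rho_t)$. Apply Lemma~\ref{lem:current} to the total residual.
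\end{proof}

By \eqref{eq:recursion}, every $a$-derivative of $v_1$ and $v_2$ has such an expansion on the ray. So does every iterated bracket of $X_1,X_2$, in the norms $C^l(S_tK)$, again with tangent coefficients.

\begin{lemma}[Leading terms]\label{lem:leading}
Near the origin, the leading coefficients of $tv_2$ and $t^2R$ are
\[
    W=\tfrac12\xi\partial_\xi+\zeta\partial_\zeta,\qquad
    R^0=-\sigma(\xi)\,\zeta\,(\partial_\xi-\xi\partial_\zeta),\qquad\text{where }\sigma=\frac{\d}{\d\xi}f'(x(\xi)).
\]
The Taylor coefficients of $\sigma$ satisfy $\sigma_0>0$ and $(\sigma_1,\sigma_2)\ne(0,0)$.
\end{lemma}

\begin{proof}
Put $\beta=f/f'$. In Cartesian components, the leading coefficient of $tv_2$ is $W=\mathcal Sy=(\beta,y)$. Since $Wf=f$ and $Wy=y$, this is the stated field.

For $g=g(x)$ with $g(0)=0$ we have $\mathcal Sg=(g'\zeta+g/f',\,g)$. In particular, the leading coefficient of $tv_1$ is $U=\mathcal Sx=(\zeta+x/f',\,x)$. By \eqref{eq:recursion}, those of $t^2\partial_{a_1}v_2$ and $t^2\partial_{a_2}v_1$ are $\mathcal S\beta$ and $\mathcal Sx$. Direct computation gives
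\[
    \mathcal S\beta-\mathcal Sx=\Bigl((\beta'-1)\zeta+\frac{\beta-x}{f'},\ \beta-x\Bigr),\qquad
    [U,W]=\Bigl((\beta'-1)\zeta+\frac{x-\beta}{f'},\ x-\beta\Bigr).
\]
Their sum is $R^0=-2ff''(f')^{-2}\zeta\,\partial_x$. Now substitute $2f=\xi^2$, $\partial_x=(f'/\xi)(\partial_\xi-\xi\partial_\zeta)$ and $\sigma=\xi f''/f'$.

Finally, $\sigma_0=\sqrt{f''(0)}$. If $\sigma_1=\sigma_2=0$, then $\d\xi/\d x=f'/\xi=\sigma_0+O(x^3)$. This gives $f=\sigma_0^2x^2/2+O(x^5)$, contrary to \eqref{eq:point}.
\end{proof}

\subsection{Universality on smooth domains}

\begin{theorem}[Every smooth planar domain]\label{thm:plane}
Let $\Omega\subset\R^2$ be bounded and connected, with $C^\infty$ boundary. Then $\spn\{x,y\}$ is universal, and so is every subspace $V$ as in Section~\ref{sec:setting} that contains it.
\end{theorem}

\begin{proof}
We use only the ray above and brackets of $X_1,X_2$, which are available in any such $V$. Put $\varepsilon=t^{-1/2}$. Give $\xi,\zeta,\partial_\xi,\partial_\zeta$ the degrees $1,2,-1,-2$, and likewise $u,w,\partial_u,\partial_w$. Pullback by $S_t$ multiplies a monomial field of degree $n$ by $\varepsilon^n$. A monomial field tangent to $\{\zeta=0\}$ has degree at least $-1$, with equality only for multiples of $\partial_\xi$.

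By Taylor's formula, an expansion $\sum t^{-j}Y^j$ with tangent coefficients pulls back to an asymptotic series in $\varepsilon$, valid in $C^\infty(P)$. The coefficient of $\varepsilon^n$ is the sum over $j$ of the parts of $Y^j$ of degree $n-2j$. It is a polynomial field tangent to $\{w=0\}$.

\medskip\noindent\emph{Step 1: convergence of the rescaling.}
We have $b_t=\frac12u\partial_u+w\partial_w-S_t^*(tv_2)$. By Lemma~\ref{lem:leading} the term $W$ cancels exactly. Thus $b_t\sim\sum_{n\ge1}\varepsilon^nb_n$, where $b_n$ has only the degrees $n-2,n-4,\dots$. So the rescaling is convergent. By Proposition~\ref{prop:transfer}, limit fields are $\gamma$-divergence-free.

\medskip\noindent\emph{Step 2: the first limit field.}
Write $\hat R_t=S_t^*(t^2R)\sim\sum_{n\ge1}\varepsilon^nR_n$. By Lemma~\ref{lem:leading},
\begin{equation}\label{eq:Rn}
    R_n=-\sigma_{n-1}u^{n-1}w(\partial_u-u\partial_w)+\text{terms of degrees }n-2,n-4,\dots
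\end{equation}
In particular $R_1=\sigma_0\YT+c\,\partial_u$. This is a limit field, and $\partial_u$ is not $\gamma$-divergence-free, so $c=0$. Hence $\YT$ is a limit field.

\medskip\noindent\emph{Step 3: the second limit field.}
The field $[-tX_2,t^2R]+\frac12t^2R$, taken along the ray, is a combination of $R$ and $[X_2,R]$, so it lies in $\mathfrak h_{a(t)}$. Its pullback is
\[
    Z_t=\bigl(t\partial_t+\tfrac12\bigr)\hat R_t+[b_t,\hat R_t].
\]
Since $Z_t$ has an asymptotic series in $\varepsilon$, so does $t\partial_t\hat R_t$. Integration in $t$ shows that the latter series is the termwise derivative. Therefore
\[
    Z_t\sim\sum_{n\ge2}\varepsilon^nZ_n,\qquad Z_n=\frac{1-n}2R_n+\sum_{k=1}^{n-1}[b_k,R_{n-k}],
\]
where the sum over $k$ has only the degrees $n-2,n-4,\dots$.

If $Z_2\ne0$, it is an admissible limit field. Its degrees are even and those of $\YT$ are $\pm1$, so it is not a multiple of $\YT$. If $Z_2=0$, then $\sigma_1=0$ by \eqref{eq:Rn}, so $\sigma_2\ne0$. In that case $Z_3$ is an admissible limit field with a nonzero part of degree three. In both cases Proposition~\ref{prop:toda} applies.
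\end{proof}

\begin{remark}[Truncated Gaussians]
The theorem applies to polynomials of degree at most two. Thus Gaussian laws conditioned on any smooth bounded planar domain have dense holonomy, although centered Gaussian laws on $\R^2$ have only a rotation group \citep{AG24}.
\end{remark}

\subsection{Rigidity of rectangles}
\label{sec:rect}

Now let $\partial\Omega$ be only Lipschitz, and interpret \eqref{eq:neumann} weakly. The solution depends smoothly on $a$ in $H^1(\Omega)/\R$. By interior regularity, $R$ is still a smooth field on $\R^2\times\Omega$.

\begin{theorem}[Flat domains]\label{thm:rectangle}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain and $V=\spn\{x,y\}$. Then $R$ vanishes on $\Omega$ at $a=0$ if and only if $\Omega$ is a rectangle. In that case $R\equiv0$ and every holonomy is the identity.
\end{theorem}

\begin{proof}
On a rectangle, in coordinates parallel to its sides, $\rho_a$ is a product measure and \eqref{eq:neumann} separates. The transport is the product of two one-dimensional monotone rearrangements, so it depends only on the endpoints of the path.

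Conversely, suppose $R=0$ at $a=0$. Place the centroid at the origin. Write $v_k(0)=\nabla\psi_k$, $z=x+\ii y$ and $\Psi=\psi_1+\ii\psi_2$. Then $\Psi_{z\bar z}=-z/4$, so there are holomorphic functions $p,q$ on $\Omega$ with
\[
    -4\Psi_{zz}=\bar z-p,\qquad -4\Psi_{\bar z\bar z}=\bar q .
\]
By \eqref{eq:curl}, the Hessians of $\psi_1$ and $\psi_2$ commute. This says that $(\psi_1)_{zz}\overline{(\psi_2)_{zz}}$ is real, or equivalently
\begin{equation}\label{eq:pq}
    |\bar z-p|^2=|q|^2 .
\end{equation}
Applying $\partial_z\partial_{\bar z}$ gives $1+|p'|^2=|q'|^2$. Hence $\log(1+|p'|^2)$ is harmonic, which forces $p''=0$. Then $|q'|$ is constant, so $q$ is affine too. The coefficient of $z^2$ in \eqref{eq:pq} now gives $p'=0$, and so $q=e^{\ii\theta}(z-\bar p)$ for a constant $\theta$.

Rotating both $z$ and $\Psi$ through an angle changes $\theta$ by four times that angle, so we may assume $\theta=0$. Then
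\[
    \Psi_{xy}=0,\qquad\Psi_{xx}=-x+p/2,\qquad\Psi_{yy}=-\ii y-p/2 .
\]
Thus $v_1=(A(x),\ell(y))$ and $v_2=(\tilde\ell(x),B(y))$, where $A,B$ have degree exactly two and $\ell,\tilde\ell$ are affine.

The weak Neumann condition says that $v_k\cdot\nabla\mathbf 1_\Omega=0$ in distributions on $\R^2$. Hence the local flows of these polynomial fields preserve $\overline\Omega$. Both first components must then vanish at the minimum and the maximum of $x$ on $\overline\Omega$. So $\tilde\ell=0$, and these two values are the only zeros of $A$. The same argument applies to $y$. The two flows therefore act transitively on the open bounding rectangle of $\Omega$. It follows that $\overline\Omega$ is the closed rectangle, and $\Omega$ is its interior.
\end{proof}

\section{Two coefficients in every dimension}
\label{sec:alld}

In higher dimensions we concentrate at an interior point, where the limit model is Gaussian.

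\subsection{An explicit universal subspace}

\begin{theorem}[A universal plane of polynomials]\label{thm:alld}
Let $d\ge2$, and let $\Omega\subset\R^d$ be a smooth bounded connected domain containing the origin. Let $\lambda_1,\dots,\lambda_d$ be distinct positive numbers, and put $C(x)=\sum_{i\ne j}x_i^2x_j$. Then the span of
\[
    \phi_1=|x|^2,\qquad\phi_2=\sum_i\lambda_ix_i^2+C(x)
\]
is universal.
\end{theorem}

\begin{proof}
Use parameters $(t,s)$ with $a=-\frac t2(1,s)$, and take the ray $s=0$. The maps $S_t(u)=u/\sqrt t$ form a rescaling with $P=\R^d$ and $\gamma$ the standard Gaussian. In these coordinates,
\[
    h=-\frac12\sum_i\mu_iu_i^2+s\tau\,C(u),\qquad\mu_i=1+s\lambda_i,\qquad\tau=-\tfrac12t^{-1/2}.
\]

\medskip\noindent\emph{Step 1: reduction to polynomials.}
On the ray, $L=\Delta-t\,x\cdot\nabla$ is invertible on polynomials modulo constants, and its inverse has coefficients polynomial in $1/t$. Cutting off a polynomial solution inside $\Omega$ produces a residual that is exponentially small in every seminorm $|\cdot|_{t,K,l}$. We apply Lemma~\ref{lem:current} inductively in \eqref{eq:recursion}. It follows that all $a$-derivatives of the $v_k$ on the ray agree with the polynomial solutions of the same recursion, up to $O(t^{-M})$ for every $M$. We may therefore compute limit fields using formal power series in $s$ with polynomial coefficients in $u$.

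Let $A=A_0+s\tau A_1+\cdots$ and $B=B_0+\cdots$ be the gradients of the formal solutions of $-(\Delta_u+\nabla_uh\cdot\nabla_u)\psi=g+\mathrm{const}$ for $g=-\frac12\sum\lambda_iu_i^2$ and $g=C$, respectively. They are expanded in powers of $s\tau$, with coefficients depending on $s$. One checks that
\[
    A_0=-\sum_i\frac{\lambda_i}{2\mu_i}u_i\partial_{u_i},\qquad
    B_0=\sum_{i\ne j}\nabla\,\frac{u_i^2u_j+2u_j/\mu_j}{2\mu_i+\mu_j}.
\]
The dilation from $x$ to $u$ is generated by a gradient field and takes gradients to gradients. So in the coordinates $(t,s,u)$, the canonical lifts of $t\partial_t$ and $\partial_s$ are still the gradient solutions of the continuity equation. By uniqueness they are
\[
    D_t=t\partial_t-\tfrac12s\tau B,\qquad D_s=\partial_s+A+\tau B .
\]
Setting $s=0$ in $D_t$ shows that the rescaling is convergent.

\medskip\noindent\emph{Step 2: the curvature.}
Since $t\partial_t\tau=-\tau/2$,
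\[
    [D_t,D_s]=-\tfrac12s\tau\,\mathcal K+O(\tau^2),\qquad\mathcal K=A_1-\partial_sB_0+[B_0,A_0].
\]
The field $\mathcal K$ is divergence-free for the weight $\exp(-\frac12\sum\mu_iu_i^2)$. Such a polynomial field is determined by its curl, because the weighted Laplacian is injective on polynomials modulo constants. Put $z_i=\sqrt{\mu_i}\,u_i$ and
\[
    Y_{ij}=(1-z_i^2)\partial_{z_j}+z_iz_j\partial_{z_i}.
\]
This field is divergence-free for the same weight. In the coordinates $u$, its curl is $-(2\mu_i+\mu_j)\mu_j^{-1/2}u_i\,\d u_i\wedge\d u_j$. By \eqref{eq:curl}, the $(i,j)$ term of $B_0$ contributes
\[
    \frac{2(\lambda_i-\lambda_j)\,u_i}{\mu_i\mu_j(2\mu_i+\mu_j)}\,\d u_i\wedge\d u_j
\]
to the curl of $\mathcal K$. Hence
\[
    \mathcal K=\sum_{i\ne j}k_{ij}(s)Y_{ij},\qquad
    k_{ij}(s)=\frac{2(\lambda_j-\lambda_i)}{\mu_i\sqrt{\mu_j}\,(2\mu_i+\mu_j)^2}.
\]

\medskip\noindent\emph{Step 3: separating the fields.}
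The operator $\partial_s+A_0$ is differentiation in $s$ at fixed $z$. Thus, letting $t\to\infty$ in $-2\tau^{-1}\ad_{D_s}^n[D_t,D_s]$ at $s=0$, we find the limit fields
\[
    \sum_{i\ne j}(sk_{ij})^{(n)}(0)\,Y_{ij},\qquad n\ge0 .
\]
The analytic functions $k_{ij}$ are linearly independent. Indeed, in any linear relation, continuation around $s=-1/\lambda_j$ isolates the terms with second index $j$. Among these, only $k_{ij}$ has a pole of order at least two at $s=-3/(2\lambda_i+\lambda_j)$. So each $Y_{ij}$ is a linear combination of the limit fields above.

\medskip\noindent\emph{Step 4: all planar fields.}
Apply Proposition~\ref{prop:transfer} with $P'=\{z:(z_i,z_j)\ne0\text{ for all }i\ne j\}$. In the $(z_i,z_j)$-plane, take polar coordinates $(r,\vartheta)$ and put $I=1-e^{-r^2/2}$. In the notation of Section~\ref{sec:toda}, the fields $Y_{ij}$ and $-Y_{ji}$ have Hamiltonians $g\cos\vartheta$ and $g\sin\vartheta$, where $g=re^{-r^2/2}$. Their Poisson bracket is $(1-r^2)e^{-r^2/2}$, whose field is $(r^2-3)\partial_\vartheta$.

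Repeated brackets with this field give the Hamiltonians $(r^2-3)^nge^{\pm\ii\vartheta}$. By polynomial approximation we obtain $\alpha(I)e^{\pm\ii\vartheta}$ for all smooth $\alpha$. Formula \eqref{eq:modes}, with $\beta=1$ and $l=\pm1$, then gives every Fourier mode. So $\mathfrak l$ contains the field of every smooth Hamiltonian in $(z_i,z_j)$.

\medskip\noindent\emph{Step 5: all variables.}
Apply the Gaussian distribution function in each coordinate, to obtain coordinates $y\in(0,1)^d$ in which $\gamma$ is Lebesgue measure. We claim that $X^{ij}_H\in\mathfrak l$ for all $i\ne j$ and every monomial $H$. We induct on the number of variables in $H$ other than $y_i,y_j$. Step~4 is the initial case.

Let $M$ be a monomial that contains $y_k$ but neither $y_i$ nor $y_j$. Then $M\partial_j=X^{kj}_{\tilde M}$ with $\tilde M=\int M\,\d y_k$, and this lies in $\mathfrak l$ by induction. For $H=H(y_i,y_j)$,
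\[
    [M\partial_j,X^{ij}_H]=X^{ij}_{M\partial_jH},
\]
which proves the claim. By closedness, $X_H^{ij}\in\mathfrak l$ for all $H\in C_c^\infty((0,1)^d)$. The complement of $P'$ has codimension two, so almost every trajectory of such a field avoids it. Proposition~\ref{prop:transfer}(b) and Lemma~\ref{lem:cubes} complete the proof.
\end{proof}

\subsection{Consequences for path recovery}

\begin{corollary}[Nearby law paths realize every transport]\label{cor:recovery}
Let $V$ be universal, and let $a^\dagger:[0,T]\to\R^m$ be piecewise smooth. Let $S$ be any almost everywhere invertible map carrying $\rho_{a^\dagger(0)}$ to $\rho_{a^\dagger(T)}$. Then there are piecewise smooth paths $a_n$ with the same endpoints such that
\[
    a_n\to a^\dagger\quad\text{uniformly},\qquad\Phi[a_n]\to S\quad\text{in }L^2(\nu_0).
\]
If $S\ne\Phi[a^\dagger]$, then the transport actions $\int_0^T\|\sum_k\dot a_{n,k}v_k(a_n)\|_{L^2(\rho_{a_n})}^2\,\d t$ of any such sequence tend to infinity.
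\end{corollary}

\begin{proof}
During $[0,T/n]$, run a loop within distance $1/n$ of $a^\dagger(0)$ whose holonomy is within $1/n$ of $\Phi[a^\dagger]^{-1}\circ S$. Then follow $a^\dagger$, reparametrized affinely to $[T/n,T]$. This proves the first claim.

The Gram matrix of the $v_k$ is continuous and positive definite. If the actions were bounded along a subsequence, then $\dot a_n\rightharpoonup\dot a^\dagger$ in $L^2$ along it. The particle trajectories would be equicontinuous, and passing to the limit in their integral equations would give $\Phi[a_n]\to\Phi[a^\dagger]$ pointwise. Hence $S=\Phi[a^\dagger]$.
\end{proof}

\begin{remark}[Interpretation]
For any bounded sensor kernel and any sensor trajectories, the data generated by $a_n$ converge uniformly to those generated by $a^\dagger$. At every positive noise level, therefore, the particle maps compatible with the data are dense among all invertible transports between the endpoint laws. This holds even for fully observed models with two coefficients. A bound on the transport action, such as the one supplied by the regularization of \citet{MdH}, restores continuity of the particle map.
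\end{remark}

\begin{remark}[Scope]
The approximation proved here is in measure, and we obtain no upper bound on the length of the loops. We have not decided whether the linear subspace is universal on every smooth bounded domain in dimension $d\ge3$. For nonrectangular polygons, Theorem~\ref{thm:rectangle} gives nonzero curvature but not density.
\end{remark}

\end{document}
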